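# Reliability of Random Sign Patterns for Multiband Sampling at the Minimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulated wideband converter mixes its input with $m$ periodic sign patterns of length $M$. With the fewest possible channels, its uniqueness guarantee requires every $m$ columns of $\mathbf{SF}$ to be independent, where $\mathbf S$ holds the signs and $\mathbf F$ is the discrete Fourier matrix. We prove that random signs meet this requirement with probability tending to one, uniformly for $m\le cM$. The speed of convergence depends on the factorization of $M$. For prime $M$, failure is exponentially unlikely in $M$. For composite $M$ and $m\le M^{1-\varepsilon}$ it is not, and we determine the logarithm of the failure probability asymptotically. We also show that, for prime $M$, a single determinant certifies the requirement for almost all sign matrices.

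## I. Introduction

A receiver for sparse wideband signals can operate far below the Nyquist rate if it first folds the spectrum onto baseband. Mishali, Eldar and Tropp [1] proposed doing so with a bank of periodic $\pm1$ waveforms, a design now known as the modulated wideband converter [2]. Their uniqueness theorem uses only $m=4N$ channels for $N$ transmissions at unknown carriers, provided that the signs satisfy a rank condition. They remark that this condition is hard to check, and that random signs violate it with probability exponentially small in the pattern length $M$.

The reference given for that remark [3] concerns square matrices with independent entries. The matrix that governs the converter is the product $\mathbf{SF}$. Its entries are dependent algebraic integers, and all of its maximal minors are required to be nonzero. The closest work we know treats a single row. There the problem is the singularity of a random circulant matrix, which Meckes [4] bounded and Miller [5] determined asymptotically in terms of the least prime factor of $M$. We know of no corresponding result for two or more rows.

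In this paper we ask how likely a random converter is to fail with the minimal number of channels. We show that the probability tends to zero for every length $M$, and that it is $e^{-\Theta(M)}$ for prime $M$. For composite $M$ and $2\le m\le M^{1-\varepsilon}$ it equals

$$
\exp\Big(-\big(\tfrac12+o(1)\big)E(M,m)\Big),\qquad
E(M,m)=\min_{d\mid M,\ d>1}\ \max\{m,\varphi(d)\}\,\log\frac{eM}{\varphi(d)}, \tag{1}
$$

where $\varphi$ is Euler's function. The exponential reliability anticipated in [1] therefore holds in this range precisely for prime lengths.

The proof builds on the row-swapping method of Kahn, Komlós and Szemerédi [6], [3]. Hunter, Kwan, Sauermann and Sawhney [7] showed that a swap can gain a factor exponential in the codimension of a subspace. We produce a large codimension from Galois conjugation, and we swap at many scales to reach the constant $1/2$ in (1).

Section II formulates the problem and relates it to known estimates. Section III describes the failure mechanisms, proves matching upper bounds, and derives a rule for choosing $M$. Section IV gives a fast test for an individual sign matrix.

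## II. Formulation and Background

### A. The Design Requirement

As in [1], let $\mathcal M$ be the class of real finite-energy signals whose spectrum lies in $[-f_{\rm NYQ}/2,f_{\rm NYQ}/2]$ and is covered by $2N$ intervals of length at most $B$. Row $s_i$ of $\mathbf S\in\{\pm1\}^{m\times M}$ defines a piecewise constant waveform of period $T=M/f_{\rm NYQ}$. Channel $i$ multiplies the input by this waveform, retains the frequencies $|f|\le1/(2T)$, and samples at rate $1/T$. Put

$$
\zeta=e^{-2\pi\mathrm i/M},\qquad \mathbf F=(\zeta^{kl})_{k,l\in\mathbb Z_M}.
$$

The matrix $\mathbf{SF}$ has *full spark* if every $m$ of its columns are independent. For independent uniform signs, we study

$$
P(M,m)=\Pr\{\mathbf{SF}\text{ does not have full spark}\}.
$$

To connect this quantity with sampling, take $M$ odd, $B\le1/T$ and $m=4N<M$. For $|l|<M/2$, the Fourier coefficient $c_{il}$ of waveform $i$ equals $(\mathbf{SF})_{il}$ times a nonzero factor independent of $i$. At almost every baseband frequency, the channels apply $(c_{il})$ to a $2N$-sparse vector of spectral values. Full spark thus implies that the samples determine every signal in $\mathcal M$ [1].

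Conversely, suppose that a set of columns $J=-J$, with $0\notin J$ and $|J|\le4N$, is dependent. Since $c_{i,-l}=\overline{c_{il}}$, there is a nontrivial relation $\sum_{l\in J}c_{il}\alpha_l=0$ with $\alpha_{-l}=\overline{\alpha_l}$. Let $g\ne0$ be a real pulse with spectrum in $(-B/2,B/2)$. The real signal

$$
g(t)\sum_{l\in J}\alpha_l\,e^{-2\pi\mathrm i lt/T}
$$

produces only zero samples and is a difference of two distinct members of $\mathcal M$. All our lower bounds arise from such symmetric sets. Hence, for these parameters, our estimates also hold for the probability that two signals in $\mathcal M$ have identical samples.

### B. Limitations of Existing Estimates

Theorem 1 of [1] states its hypothesis for $\mathbf S$, although its proof uses $\mathbf{SF}$. The distinction matters. If $m\ge2$ and $M\ge2m-1$, the first two rows of $\mathbf S$ either agree or disagree on some $m$ columns, so $\mathbf S$ never has full spark. For random $\mathbf S$, even the independence of every $(1-\eta)m$ columns is lost once $M$ exceeds a power of $m$ [8].

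Restricted isometry estimates do apply to $\mathbf{SF}$. However, they need $m\ge CK\log(M/K)$ rows to control $K$ columns [9], and so say nothing about $K=m$.

When the columns form a subgroup of order $m$ in $\mathbb Z_M$, the minor reduces to a determinant whose entries are independent sums of $M/m$ signs. For square integer matrices with large entries, the sharp order of the singularity probability in fixed dimension goes back to Katznelson [10]. Bounds uniform in the dimension, with an unspecified constant in the exponent, appear in [11], [12]. General column sets admit no such reduction.

### C. Circuits and Conjugate Frequencies

A set $J\subseteq\mathbb Z_M$ is a *circuit* if it indexes a minimal dependent set of columns of $\mathbf{SF}$. Full spark fails exactly when there is a circuit with $|J|\le m$.

For $d\mid M$, let $O_d$ be the set of the $\varphi(d)$ elements of order $d$ in $\mathbb Z_M$. Define

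$$
\bar J=\bigcup_{u\in\mathbb Z_M^\times}uJ,\qquad n(J)=|\bar J|.
$$

Thus $\bar J$ is the union of the sets $O_d$ that meet $J$. Let $p$ be the least prime factor of $M$, and let $\tau(M)$ be its number of divisors. Every possible circuit satisfies

$$
p-1\le\varphi(d)\le n(J)\le\tau(M)\varphi(d)\quad\text{for some }d\mid M,\ d>1. \tag{2}
$$

Indeed, if $J\ne\{0\}$, take a largest $O_d$ with $d>1$ that meets $J$. The set $\{0\}$ can be a circuit only when the row sums vanish. Then $M$ is even and $d=2$ works.

We use the standard estimates $\tau(M)=M^{o(1)}$ and $\varphi(d)\ge\sqrt{d/2}$. Logarithms are natural, and $c,C$ denote positive absolute constants.

## III. Reliability of Random Sign Patterns

### A. Description of the Failures

Each divisor $d$ of $M$ creates a way to fail. If $O_d$ is small, all channels may miss one periodic input with spectrum $O_d$. If $O_d$ is large, two channels may respond identically on it.

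**Lemma 1.** *Let $2\le m\le M$, and let $d>1$ be a divisor of $M$ with $\omega$ distinct prime factors. Put $w=2^\omega M/d$. Then*

$$
P(M,m)\ge(5w)^{-\max\{m,\varphi(d)\}/2}.
$$

**Proof.** Let $v$ be the coefficient vector of

$$
(1+x^d+\dots+x^{M-d})\prod_{q\mid d,\ q\text{ prime}}(1-x^{d/q})\pmod{x^M-1}.
$$

The subset sums of the numbers $d/q$ are distinct modulo $d$. Hence $v$ has $w$ entries equal to $\pm1$, and its other entries vanish. The polynomial is nonzero at $\zeta^l$ exactly when $l\in O_d$. By the Vandermonde determinant, $\varphi(d)$ consecutive cyclic shifts of $v$ form a basis for the span of the columns of $\mathbf F$ indexed by $O_d$.

If $\varphi(d)\le m$, the event $\mathbf Sv=0$ destroys full spark. Since $w$ is even, its probability is $\big(\binom w{w/2}2^{-w}\big)^m\ge(2w)^{-m/2}$.

If $\varphi(d)>m$, let $Z(s)$ list the inner products of a row $s$ with these shifts. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Each coordinate of $Z(s)$ is an affine function of a binomial variable of variance $w/4$, so its entropy is at most $\frac12\log(5w)$. Subadditivity of entropy and Jensen's inequality give

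$$
\Pr\{Z(s_1)=Z(s_2)\}\ge(5w)^{-\varphi(d)/2}.
$$

On this event two rows of $\mathbf{SF}$ agree on $O_d$, so any $m$ columns in $O_d$ are dependent. ∎

For example, the simulations in [1] use $M=51$. Taking $d=3$ gives $w=34$, and a channel misses $v$ with probability about $0.136$. A four-channel converter of this length therefore fails with probability above $3\cdot10^{-4}$.

### B. Analysis

We now bound the probability that a given set is a circuit. Fix a nonempty $J$, and write

$$
\ell=|J|\le m,\qquad n=n(J),\qquad b=\lfloor M/n\rfloor,\qquad \mathbb K=\mathbb Q(\zeta).
$$

For $z\in\mathbb Z^M$, let $\hat z=(\sum_kz_k\zeta^{kl})_{l\in J}\in\mathbb K^J$. Orthogonality refers to the bilinear dot product. Call a hyperplane $H=\alpha^\perp\subset\mathbb K^J$ *full* if $\alpha$ has no zero coordinate. Then $J$ is a circuit exactly when $\hat s_1,\dots,\hat s_m$ span a full hyperplane.

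For a subspace $W\subseteq\mathbb K^J$, put $\Lambda(W)=\{z\in\mathbb Z^M:\hat z\in W\}$. The group $\mathbb Z^M/\Lambda(W)$ is torsion-free, and we denote its rank by $\kappa(W)$. This is the number of independent rational equations imposed by the condition $\hat z\in W$.

**Lemma 2.** *Let $H$ be full and $r=\kappa(H)$. Every subspace $W\subseteq H$ of dimension $j$ satisfies*

$$
\kappa(W)\ge\max\{r,\ \ell-j,\ n-rj\}.
$$

**Proof.** Regard $W^\perp\subseteq\mathbb K^J$ as a subspace of $\mathbb K^{\mathbb Z_M}$ by padding with zeros. For $u\in\mathbb Z_M^\times$, let $\sigma_u$ be the automorphism $\zeta\mapsto\zeta^u$. Define $\alpha^u$ by $(\alpha^u)_{ul}=\sigma_u(\alpha_l)$, so that $\mathbf F\alpha^u=\sigma_u(\mathbf F\alpha)$.

Let $V(W)$ be the span of all $\alpha^u$ with $\alpha\in W^\perp$. The space $\mathbf FV(W)$ is Galois-invariant and therefore has a rational basis. The integer vectors orthogonal to it are exactly those in $\Lambda(W)$. Hence $\kappa(W)=\dim V(W)$, which gives the first two bounds.

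Now let $\alpha$ be the normal of $H$, and choose a basis $\alpha^{u_1},\dots,\alpha^{u_r}$ of $V(H)$. Each $\alpha^u$ has support exactly $uJ$ and is a combination of these vectors. Consequently $u_1J\cup\dots\cup u_rJ=\bar J$. Each space $(W^\perp)^{u_i}$ has codimension $j$ in $\mathbb K^{u_iJ}$. Their sum lies in $V(W)$ and has codimension at most $rj$ in $\mathbb K^{\bar J}$. ∎

We next compare a sign vector with sparser random vectors. For $t>0$, let $Y_t\in\mathbb Z^M$ have independent coordinates, each a difference of two independent Poisson variables of mean $t/4$. A coordinate $Y$ satisfies $\mathbb Ee^{2\pi\mathrm i\theta Y}=e^{-t\sin^2\pi\theta}$. Define

$$
\rho(W)=\Pr\{\hat s_1\in W\},\qquad q_t(W)=\Pr\{\hat Y_t\in W\},\qquad
\beta(k,x)=\frac1k\sum_{a=0}^{k-1}e^{-x\sin^2(\pi a/k)}.
$$

Note that $q_t(W)>0$, since $Y_t$ can vanish. Using $|\sin\pi y|\ge2|y|$ for $|y|\le1/2$ and comparing the sum with a Gaussian integral, we get

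$$
\beta(k,x)\le k^{-1}+x^{-1/2}. \tag{3}
$$

The following inequality is of the same type as [7, Proposition 2.1]. Here the cyclic structure makes the gain per equation grow with $b$.

**Lemma 3.** *For every proper subspace $W$, every $t>0$ and every power of two $k$,*

$$
\rho(W)\le q_{1/2}(W),\qquad q_t(W)\le\beta(k,bt/2)^{\kappa(W)}\,q_{t/(2k^2)}(W).
$$

**Proof.** Identify $\mathbb Z^M/\Lambda(W)$ with $\mathbb Z^\kappa$, and let $g_0,\dots,g_{M-1}$ be the images of the unit vectors. On the torus $(\mathbb R/\mathbb Z)^\kappa$, put $\psi(\theta)=\sum_i\sin^2(\pi g_i\cdot\theta)$. Multiplication by a positive integer preserves Haar measure. Fourier inversion therefore gives

$$
q_t(W)=\int e^{-t\psi},\qquad
\rho(W)\le\int\prod_i|\cos2\pi g_i\cdot\theta|=\int\prod_i|\cos\pi g_i\cdot\theta|\le\int e^{-\psi/2}.
$$

This proves the first assertion.

The polynomial $\Phi(x)=\prod_{l\in\bar J}(x-\zeta^l)$ is a monic integer divisor of $x^M-1$ of degree $n$. Under the identification $\mathbb Z^M=\mathbb Z[x]/(x^M-1)$, its multiples lie in $\Lambda(W)$. Since $x$ is a unit modulo $\Phi$, any $n$ consecutive powers of $x$ generate $\mathbb Z[x]/(\Phi)$ additively. Thus any $n$ consecutive vectors $g_i$ generate $\mathbb Z^\kappa$.

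Take $b$ disjoint blocks of $n$ consecutive indices. In block $a$, choose $\kappa$ vectors that form a basis modulo $2$, and hence modulo $k$. Let $\psi_a$ be their contribution to $\psi$. Let $\gamma$ be uniform on $(k^{-1}\mathbb Z/\mathbb Z)^\kappa$. For every $\theta$,

$$
\mathbb E_\gamma e^{-t\psi(\theta+\gamma)/2}
\le\mathbb E_\gamma e^{-t\psi(\gamma)/2}
\le\prod_{a=1}^b\Big(\mathbb E_\gamma e^{-bt\psi_a(\gamma)/2}\Big)^{1/b}
=\beta(k,bt/2)^\kappa. \tag{4}
$$

The first inequality holds because $e^{-t\psi/2}$ has nonnegative Fourier coefficients. The second is Hölder's inequality.

Finally, $\psi(k\theta)\le k^2\psi(\theta)$, so

$$
q_t(W)\le\int e^{-t\psi(\theta)/2}\,e^{-t\psi(k\theta)/(2k^2)}\,d\theta.
$$

The second factor is unchanged by $\theta\mapsto\theta+\gamma$ and has integral $q_{t/(2k^2)}(W)$. Averaging over $\gamma$ and applying (4) completes the proof. ∎

We combine the two lemmas by building a basis of $H$ greedily, starting with the sparsest vectors available.

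**Proposition 1.** *Let $L\ge2$ be an integer, let $k\ge2$ be a power of two, and put $\beta=\beta\big(k,\frac b4(2k^2)^{1-L}\big)$. Then*

$$
\Pr\{J\text{ is a circuit}\}\le4^{(L+1)m}\,\beta^{(L-1)\max\{m,n\}}.
$$

**Proof.** For $0\le a\le L$, let $Q_a$ be the law of $\hat Y_t$ at $t=\frac12(2k^2)^{a-L}$. By Lemma 3,

$$
\rho(W)\le Q_L(W),\qquad Q_a(W)\le\beta^{\kappa(W)}Q_{a-1}(W)\quad(1\le a\le L).
$$

Fix a full hyperplane $H$, put $r=\kappa(H)$, and run the following procedure from $W=\{0\}$. At level $a=1,\dots,L$, as long as $Q_a(W)\le Q_a(H)/2$, draw a vector from $Q_a$ conditioned on $H\setminus W$ and adjoin it to $W$. Let $W_a$ be the subspace at the end of level $a$, and let $j_a=\dim W_a$, with $j_0=0$. Write $\mu_H(\mathbf j)$ for the probability of the profile $\mathbf j=(j_1,\dots,j_L)$.

The stopping rule gives

$$
Q_a(H)\le2Q_a(W_a)\le2\beta^{\kappa(W_a)}Q_{a-1}(H).
$$

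By Lemma 2, every profile with $\mu_H(\mathbf j)>0$ therefore satisfies

$$
\frac{Q_a(H)}{Q_{a-1}(H)}\le2\beta^{\kappa_a},\qquad \kappa_a=\max\{r,\ \ell-j_a,\ n-rj_a\}. \tag{5}
$$

Fix such a profile. Take independent, unconditioned vectors $y_1,\dots,y_{j_L}$, also independent of $\mathbf S$, where $y_i$ has law $Q_a$ for $j_{a-1}<i\le j_a$. Let $\mathcal B_H$ be the event that they are linearly independent and lie in $H$. Each conditioning at level $a$ of the procedure is on a set of measure at least $Q_a(H)/2$. Summing over its outputs with profile $\mathbf j$ gives

$$
\Pr(\mathcal B_H)\ge\mu_H(\mathbf j)\,2^{-j_L}\prod_{a=1}^LQ_a(H)^{j_a-j_{a-1}}. \tag{6}
$$

Let $\mathcal A_H$ be the event that $\hat s_1,\dots,\hat s_m$ span $H$, and put $h=m-\ell+1\ge1$. On $\mathcal A_H\cap\mathcal B_H$, some $\ell-1-j_L$ rows complete the vectors $y_i$ to a basis of $H$. The other $h+j_L$ rows also lie in $H$. Hence

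$$
\Pr(\mathcal A_H)\Pr(\mathcal B_H)\le2^m\,w_{\mathbf j}(H)\,Q_L(H)^{h+j_L}, \tag{7}
$$

where $w_{\mathbf j}(H)$ is the probability that the vectors $y_i$ and the first $\ell-1-j_L$ rows span $H$. The law of this collection depends on $\mathbf j$ but not on $H$, so $\sum_Hw_{\mathbf j}(H)\le1$.

We divide (7) by the product in (6), using the identity

$$
\frac{Q_L(H)^{h+j_L}}{\prod_{a=1}^LQ_a(H)^{j_a-j_{a-1}}}
=Q_0(H)^h\prod_{a=1}^L\left(\frac{Q_a(H)}{Q_{a-1}(H)}\right)^{h+j_{a-1}}.
$$

Since $h+j_a\le m$, inequality (5) yields

$$
\Pr(\mathcal A_H)\,\mu_H(\mathbf j)\le2^{(L+2)m}\,w_{\mathbf j}(H)\,\beta^{\sum_a(h+j_{a-1})\kappa_a}. \tag{8}
$$

Each term of the exponent has two lower bounds:

$$
\begin{aligned}
(h+j_{a-1})\kappa_a&\ge\kappa_a+rj_{a-1}\ge n-\min\{n,rj_a\}+\min\{n,rj_{a-1}\},\\
(h+j_{a-1})\kappa_a&\ge h+j_{a-1}+\kappa_a-1\ge m-j_a+j_{a-1}.
\end{aligned}
$$

Both telescope, so the exponent is at least $(L-1)\max\{m,n\}$. Now sum (8) over all full $H$ and over the at most $\ell^L\le2^{Lm}$ profiles. Since $\sum_{\mathbf j}\mu_H(\mathbf j)=1$, the result follows. ∎

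Two choices of parameters will be needed. For $L=k=2$, we have $\beta\le(1+e^{-1/32})/2\le e^{-1/65}$, and so

$$
\Pr\{J\text{ is a circuit}\}\le64^me^{-n/65}. \tag{9}
$$

For the second choice, put $\lambda=\log(eM/n)\ge1$, so that $\log b=\lambda-O(1)$. When $\lambda$ is large, take $L=\lceil\sqrt\lambda\,\rceil$ and let $k$ be the largest power of two with $2(2k^2)^L\le b$. Then (3) gives $\beta\le2/k$. Moreover, $L\log k=\lambda/2-O(L)$, and hence $(L-1)\log(k/2)=\lambda/2-O(\sqrt\lambda)$. It follows that

$$
\Pr\{J\text{ is a circuit}\}\le\exp\Big(-\max\{m,n\}\big(\lambda/2-C\sqrt\lambda\big)\Big). \tag{10}
$$

Enlarging $C$ makes (10) trivially true for bounded $\lambda$.

### C. Failure Probability and Parameter Selection

It remains to sum over $J$. Define

$$
\Gamma(x)=\max\{m,x\}\log(eM/x),\qquad1\le x\le M.
$$

This function decreases on $[1,m]$ and increases on $[m,M]$. The function $\Gamma(x)+m\log x$ is nondecreasing throughout.

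Let $R_n$ be the probability that there is a circuit with $|J|\le m$ and $n(J)=n$. The set $\bar J$ is specified by a set of divisors whose totients sum to $n$. There are at most $e^n\prod_{d\ge1}(1+e^{-\varphi(d)})\le Ce^n$ such sets, and each $\bar J$ has $2^n$ subsets. After enlarging $C$, (10) gives

$$
R_n\le e^{-n}\exp\left(-\Gamma(n)\Big(\frac12-\frac C{\sqrt{\log(eM/n)}}\Big)\right). \tag{11}
$$

Fix $\delta>0$ so that the factor multiplying $\Gamma(n)$ is at least $1/4$ for $n\le\delta M$. There are at most $(eM/m)^m$ sets with $|J|\le m$. By (9), for a sufficiently small $c$ and all $m\le cM$,

$$
\sum_{n>\delta M}R_n\le(64eM/m)^m\,e^{-\delta M/65}\le e^{-\delta M/130}. \tag{12}
$$

**Theorem 1 (Every length).** *There is an absolute constant $c>0$ such that, for $1\le m\le cM$ and $\nu=\max\{m,p-1\}$,*

$$
P(M,m)\le2\exp\big(-c\,\nu\log(eM/\nu)\big).
$$

*In particular, $P(M,m)\to0$ uniformly in this range as $M\to\infty$. If $M$ is prime, then*

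$$
2^{-M}\le P(M,m)\le2e^{-c(M-1)}.
$$

**Proof.** By (2), only $n\ge p-1$ contributes, and for these values $\Gamma(n)\ge\Gamma(\nu)$. Thus (11) and (12) give

$$
P(M,m)\le e^{-\Gamma(\nu)/4}+e^{-\delta M/130}.
$$

Since $\log(eM)\le\Gamma(\nu)\le M$, the upper bounds and the convergence follow after decreasing $c$. For the lower bound, if the first row of $\mathbf S$ is constant, then the first row of $\mathbf{SF}$ vanishes outside column $0$. ∎

**Theorem 2 (Sharp exponent).** *Fix $\varepsilon>0$. As $M\to\infty$ through composite integers, uniformly for $2\le m\le M^{1-\varepsilon}$,*

$$
-\log P(M,m)=\big(\tfrac12+o(1)\big)E(M,m),
$$

*with $E(M,m)$ as in (1). In particular, if $m\le p-1$ or $m=M^{o(1)}$, then*

$$
P(M,m)=(p/M)^{(1/2+o(1))\max\{m,\,p-1\}}. \tag{13}
$$

**Proof.** We may assume $\varepsilon\le1/2$. Write $E=E(M,m)$, which is the minimum of $\Gamma(\varphi(d))$ over the divisors $d>1$. Since $p\le\sqrt M$,

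$$
\varepsilon m\log M\le\Gamma(m)\le E\le\Gamma(p-1)\le M^{1-\varepsilon}\log(eM). \tag{14}
$$

Let $d$ attain the minimum. Then $\varphi(d)\le E$, so $\log(eM/\varphi(d))\ge(\varepsilon-o(1))\log M$. In Lemma 1 we have $w\le\tau(M)M/\varphi(d)$. Therefore $\log(5w)\le(1+o(1))\log(eM/\varphi(d))$, and $P(M,m)\ge e^{-(1/2+o(1))E}$.

For the upper bound, (11), (12) and (14) show that the values $n>M^{1-\varepsilon/2}$ contribute $o(e^{-E})$. Consider a smaller $n$ with $R_n>0$, and choose $d$ as in (2). Monotonicity of $\Gamma(x)+m\log x$ and (14) give

$$
\Gamma(n)\ge\Gamma(\varphi(d))-m\log\tau(M)\ge(1-o(1))E.
$$

Also $\log(eM/n)\ge\frac\varepsilon2\log M$. Hence (11) gives $R_n\le e^{-n}e^{-(1/2-o(1))E}$ uniformly, and summing over $n$ proves the first assertion.

If $m\le p-1$, then $E=\Gamma(p-1)=(1+o(1))(p-1)\log(M/p)$. If $p-1<m=M^{o(1)}$, then both $\Gamma(m)$ and $\Gamma(p-1)$ equal $(1+o(1))m\log(M/p)$. This proves (13). ∎

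For fixed $m$ and $p$, the failure probability is thus polynomial in $M$. With four channels it is $M^{-2+o(1)}$ when $p\le5$, and $M^{-3+o(1)}$ when $p=7$. More generally, Lemma 1 with $d=p$ excludes exponential decay in $M$ for all composite lengths whenever $2\le m=o(M/\log M)$.

These results suggest taking $M$ to be the largest prime not exceeding $f_{\rm NYQ}/B$. By the prime number theorem, the sampling rate $4N/T$ is then $(1+o(1))4NB$, and the failure probability is exponentially small. A union bound over subsets of rows gives more: for $m\le cM$, all minors of $\mathbf{SF}$, of every order, are nonzero except with probability at most $2^{m+1}e^{-c(M-1)}$. Every subset of the channels then has full spark as well.

## IV. Verification of a Given Pattern

A designer may want to know that one particular draw is good, without computing $\binom Mm$ minors. The test below uses reduction modulo $1-\zeta$, as in Tao's proof of Chebotarëv's theorem [13]. Alexeev, Cahill and Mixon [14] applied this reduction to selections of rows of $\mathbf F$. We observe that it applies to arbitrary integer combinations of rows, and that random signs usually pass.

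Let $\mathbf G$ be the $M\times m$ matrix with entries $\binom kj$, where $0\le k<M$ and $0\le j<m$.

**Theorem 3 (Certificate).** *Let $M$ be prime and $1\le m\le M$.*

1. *If $\det(\mathbf{SG})\not\equiv0\pmod M$, then $\mathbf{SF}$ has full spark.*
2. *Random signs pass this test with probability at least $1-C/\sqrt M$.*

**Proof.** Put $s_i(x)=\sum_k\mathbf S_{ik}x^k$. Taking divided differences of the columns gives

$$
\det\big(s_i(z_j)\big)=\Delta(z_1,\dots,z_m)\prod_{i<j}(z_j-z_i),
$$

where $\Delta$ has integer coefficients. The divided difference of $x^k$ of order $j$ equals $\binom kj$ when all its arguments are $1$. Thus $\Delta(1,\dots,1)=\det(\mathbf{SG})$.

Let the $z_j$ be distinct powers of $\zeta$. The homomorphism $\mathbb Z[\zeta]\to\mathbb F_M$ with $\zeta\mapsto1$ sends $\Delta(z_1,\dots,z_m)$ to $\det(\mathbf{SG})$ modulo $M$. This proves the first part.

For the second part, assume that $M$ is large and work over $\mathbb F_M$. We use the standard row-by-row exposure argument. The columns of $\mathbf G$ form a basis for the evaluation vectors of polynomials of degree less than $m$. Let $U_i$ consist of those evaluation vectors that are orthogonal to $s_1,\dots,s_{i-1}$. If $\mathbf{SG}$ is singular, then $s_i\perp U_i$ for some $i$.

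Condition on the earlier rows, and take a basis $g_1,\dots,g_u$ of $U_i$ in reduced echelon form. Here $u\ge m-i+1$. Let $w$ be the number of nonzero entries of $g_1$. Fourier inversion and Hölder's inequality give

$$
\Pr\{s_i\cdot g_1=0\}\le\frac1M\sum_{a=0}^{M-1}|\cos(\pi a/M)|^w\le\beta(M,w/2).
$$

This event does not involve the signs at the other $u-1$ pivots, and the remaining equations determine those signs. By (3),

$$
\Pr\{s_i\perp U_i\mid s_1,\dots,s_{i-1}\}\le2^{-(m-i)}\big(1/M+\sqrt{2/w}\big). \tag{15}
$$

If $m\le M/2$, the degree bound gives $w\ge M/2$. Summing (15) over $i$ proves the claim.

If $m>M/2$, the indices $i\le\lceil M/4\rceil$ contribute $O(2^{-M/4})$. For later indices, $g_1$ lies in the kernel of the first $\lceil M/4\rceil$ rows. By the same pivot argument, a sign vector lies in a given subspace of codimension $j$ with probability at most $2^{-j}$. Hence the probability that these rows have $\lfloor M/40\rfloor$ dependent columns is at most

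$$
M\binom M{\lfloor M/40\rfloor}2^{-(M/4-M/40)}\le M\,2^{-M/20}.
$$

Outside this event $w>M/40$, and summing (15) again gives $O(M^{-1/2})$. ∎

The test takes $O(m^2M)$ operations modulo $M$. Redrawing until it succeeds conditions on an event of probability $1-o(1)$. The certified matrix therefore keeps every property that random signs have with probability tending to one, including the restricted isometry bounds of [9].

## V. Conclusions

Random sign patterns give uniqueness with the minimal number of channels, with probability tending to one, for every pattern length and all $m\le cM$. Their reliability is set by the divisors of the length. Composite lengths obey (1) for $m\le M^{1-\varepsilon}$, while prime lengths give exponential reliability and a fast certificate. These statements concern exact identifiability and make no claim about robustness to noise at $m=4N$.

Two questions remain open. For prime $M$, we have not determined the base of the exponential, although the lower bound suggests $1/2$. For $m>cM$, Theorem 3 shows that $P(M,m)\to0$ along the primes, but our union bound does not cover composite lengths.
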